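# Counting the steps of an exact sign algorithm for floating point sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric predicates can be evaluated exactly by expanding a determinant into a sum of floating point numbers and cancelling the largest positive term against the largest negative one until the sign is evident. Mascarenhas proved that this loop terminates when we round upwards. We find how long it runs. For $m$ terms with $t$ binary digits and unbounded exponents, with $\epsilon=2^{1-t}$ and $3\le m\le 1/\epsilon$, the worst case number of steps is
$$t\,\max_{w\ge1}\frac{2^w m-1/\epsilon}{(w-1)2^w+1}+O(m),$$
where the implied constant is absolute. It is $2m-O(1)$ for $m\le 2^{\lfloor t/2\rfloor}$ and about $tm$ for $m=1/\epsilon$. The lower bounds hold for every order in which pairs of opposite sign are cancelled. The slowdown disappears if terms of equal sign may be combined: for any $m$, we find the sign in at most $m-1$ steps, none of which rounds.

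## 1 Introduction

A geometric program that asks whether three points are collinear, or four points cocircular, is asking for the sign of a sum of products of their coordinates. For most configurations an evaluation with error bounds gives the answer. The degenerate and nearly degenerate ones call for exact methods, and they determine the worst case running time.

In algebraic terms, the method of Mascarenhas [5] splits the products without error, which leaves a sum
$$S=x_1+\dots+x_m$$
of nonzero floating point numbers. It stores the positive terms in one heap and the absolute values of the negative terms in another. It then repeats a *step*: the two tops $b\ge a$ are replaced by the upward rounded difference $c$ and its error $e$, so that $b-a=c-e$. As Figure 1 shows, a step may achieve very little. The proof of termination in [5] rests on the finiteness of the set of floating point numbers, and this leaves a natural question: how many steps does the loop take?

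```
b = 1 1 0 1 0 0 0   (104)          c = 1 1 0 0 0 0 0   (96)
a =       1 1 1 1    (15)          e =         1 1 1    (7)
```
*Figure 1: A step with four digits. It removes no term and only one digit of $a$.*

The two lists and the stopping test go back to the algorithm ESSA of Ratschek and Rokne [8], whose step is different and is not analyzed here. Mörig and Schirra [6] use Dekker's transformation [2] in that loop, and Anderson [1] also sums by cancelling pairs of opposite sign. Other methods have known operation counts [3, 7, 9, 10]. For instance, after sorting, Priest [7] needs a fixed number of operations per term when $m\le2^{t-3}$, and Demmel and Hida [3] need one addition per term in a wider accumulator. The number $t-\log_2 m$ of digits gained per pass in the method of Rump, Ogita and Oishi [9] also appears in our Theorem 1. However, we know of no earlier linear bound for the loop in [5], and of no sharp worst case analysis of a loop of this kind.

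We fix $t\ge2$, write $\epsilon:=2^{1-t}$ and work with
$$\mathcal F:=\{k2^j \ :\ k,j\in\mathbb Z,\ |k|<2^t\}.$$
The operations $\ominus$ and $\otimes$ round upwards. For $x>0$, $\mathrm{ufp}(x)$ is the largest power of two not exceeding $x$, and $\mathrm{ulp}(x):=\epsilon\,\mathrm{ufp}(x)$. The scaled numbers in [5] serve to emulate this unbounded exponent range. Barring overflow, our results also hold for IEEE numbers with subnormals, because every number we compute is a multiple of any power of two that divides all the terms.

Section 2 answers the question. For up to about $\epsilon^{-1/2}$ terms the loop takes at most two steps per term. Beyond that the worst case climbs a staircase, and at $1/\epsilon$ terms it reaches about one step per *digit* of the input. Choosing other pairs of opposite sign does not avoid this. Section 3 shows that combining terms of equal sign does. The proofs are in Section 4.

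As for running time, a step costs a bounded number of arithmetic and heap operations. Our results concern what happens after the products have been split, and we make no claims about timings.

## 2 Counting steps

This section analyzes Algorithm 1, in which $\mathcal P$ and $\mathcal N$ are the two heaps. We follow the text of [5], which applies the stopping test to both heaps. (The pseudocode there omits one of these tests when the scaled numbers have equal exponents.)

**Algorithm 1** The cancellation loop
```
while P and N are both nonempty
    b, B ← the larger of the two tops, and its heap
    a, A ← the other top, and its heap
    if b > size(A) ⊗ a then return (1 if B is P, else -1)
    pop a and b                                  ▷ a step starts here
    c ← b ⊖ a;   e ← a ⊖ (b ⊖ c)
    if c > 0 then push c into B
    if e > 0 then push e into A
return (1 if P is nonempty, -1 if N is nonempty, else 0)
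```

We denote by $T(m)$ the largest number of steps on an input with $m$ terms. The first bound covers all inputs admitted in [5], where each heap has fewer than $1/\epsilon$ elements.

**Theorem 1.** *Let $L$ be an integer with $0\le L<t$. If $m\ge1$ and each heap starts with at most $2^L$ elements, then Algorithm 1 takes at most*
$$\left\lceil \frac{t}{t-L}\right\rceil (m-1) \tag{1}$$
*steps. If $m-1\le2^L$, the same bound holds when $c$ is rounded to nearest and its error is pushed into the heap given by its sign.* ▲

The exponents and the condition number of the sum play no role in this bound. Table 1 lists some values. For example, the orientation of three points is a sum of six products of two factors, hence of at most twelve terms, and it takes at most 22 steps.

| steps per term | float | double | long double | quad |
|---|---|---|---|---|
| $2$ | $2^{12}$ | $2^{26}$ | $2^{32}$ | $2^{56}$ |
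| $3$ | $2^{16}$ | $2^{35}$ | $2^{42}$ | $2^{75}$ |
| $4$ | $2^{18}$ | $2^{39}$ | $2^{48}$ | $2^{84}$ |
| $t$ | $2^{23}$ | $2^{52}$ | $2^{63}$ | $2^{112}$ |

*Table 1: Heap sizes allowed by Theorem 1, for $t=24,53,64,113$.*

The lower bounds come from one family of inputs. For $3\le m\le1/\epsilon$, let $g:=2^t-1$ and let $b_0$ be the largest element of $\mathcal F$ not exceeding $(m-1)g$. The input $X_m$ has $b_0$ in $\mathcal P$, while $\mathcal N$ holds $m-2$ copies of $g$ and the number $b_0-(m-2)g$. The latter belongs to $\mathcal F$: since $1\le\mathrm{ulp}((m-1)g)\le2^{t-1}$, it is an integer between $2^{t-1}$ and $g$.

The sum of $X_m$ is zero, so Algorithm 1 stops only when both heaps are empty. We bound the number of steps needed to empty them even when a step may take *any* element of $\mathcal P$ and *any* element of $\mathcal N$, with $b$ the larger of the two. We use the constants
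$$D_w:=\sum_{d=1}^w d\,2^{d-1}=(w-1)2^w+1 .$$

**Theorem 2.** *If $3\le m\le1/\epsilon$ and $K$ steps, with pairs chosen in any way, empty the heaps of $X_m$, then*
$$K\ge\left\lceil \frac{t}{t-L}\right\rceil\left(m-3-2^L\right)\qquad\text{for all integers } 0\le L<t, \tag{2}$$
$$K\ge(t-w)\,\frac{2^w(m-3)-1/\epsilon}{D_w}\qquad\text{for all integers } 1\le w<t. \tag{3}$$
▲

Theorems 1 and 2 give the two ends of the range:
$$2m-10\le T(m)\le 2m-2\qquad\text{for } 3\le m\le2^{\lfloor t/2\rfloor},$$
$$(t-1)(m-6)\le T(m)\le t(m-1)\qquad\text{for } m=1/\epsilon\ge3 .$$
They also give the staircase in between. If $0<\alpha<1$ is fixed, $1/(1-\alpha)$ is not an integer and $m=\lfloor2^{\alpha t}\rfloor$, then
$$\lim_{t\to\infty}\frac{T(m)}{m}=\left\lceil\frac1{1-\alpha}\right\rceil .$$
To see this, take $L=\lceil\alpha t\rceil$ in (1) and $L=\lfloor\alpha t-\sqrt t\rfloor$ in (2).

When $m$ is comparable to $1/\epsilon$, the bound (1) does not in general have the right constant. The next theorem finds it, in terms of
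$$\gamma(m):=\max_{w=1,2,\dots}\ \frac{2^wm-1/\epsilon}{D_w}. \tag{4}$$

**Theorem 3.** *If $3\le m\le1/\epsilon$, then*
$$t\,\gamma(m)-8m\ \le\ T(m)\ \le\ t\,\gamma(m)+20m .$$
*The lower bound holds on $X_m$ for every choice of the pairs.* ▲

The function $\gamma$ is piecewise linear in $m$, and its corners are given by
$$\gamma(m)=\frac mw\qquad\text{when}\qquad m\epsilon=\frac{w}{2^w-1}.$$
Indeed, at this point the $v$th fraction in (4) is at most $m/w$ because $w-v+1\le2^{w-v}$, with equality for $v=w$ and $v=w-1$.

In words, up to a bounded additive error, the worst case number of steps per term is $t$ for $m\epsilon=1$, $t/2$ for $m\epsilon=2/3$, $t/3$ for $m\epsilon=3/7$, and so on. Moreover, the rule of always taking the two tops is optimal in the worst case, up to $28m$ steps. For the usual values of $t$, Theorems 1 and 2 give better numbers than Theorem 3, whose purpose is to identify the leading term.

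## 3 Avoiding rounding

Theorem 2 shows that a faster loop needs another kind of step. Algorithm 2 adds steps that turn three numbers of similar size into two, as a carry-save adder does. Like ESSA, it never rounds. Unlike ESSA, it removes a term at every step and does not read exponents. Its ingredients are Sterbenz's lemma [11] and the expression $z-(x-y)$ from Kahan's formula for the area of a triangle [4].

The algorithm keeps signed numbers in a stack and in a single heap $H$, whose top has the largest absolute value. Zeros are never inserted. Each execution of one of the lines (A)–(D) is a step.

**Algorithm 2** The sign of a sum without rounding
```
H ← the terms;   stack ← empty
while H is nonempty
    z ← pop(H)
    y, x ← the top of the stack and the element below it, if they exist
    if y does not exist or |y| > 2|z| then push z on the stack
    else if y and z have opposite signs then
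        pop y;  insert y + z into H                                (A)
    else if x does not exist or |x| > 3|y| then push z on the stack
    else
        pop y and x
        if x and y have opposite signs then
            insert x + 2y and z - y into H                         (B)
        else if |x| ≤ 2|y| then
            insert 2x and z - (x - y) into H                       (C)
        else
            insert 4y and (x - 2y) - (y - z) into H                (D)
        if the stack is nonempty then move its top into H
return the sign of the bottom of the stack (0 if it is empty)
```

The test $|x|>3|y|$ is evaluated without forming $3|y|$. It is false if $|x|\le2|y|$ and true if $|x|>4|y|$. In the remaining case we compare $|x|-2|y|$ with $|y|$.

**Theorem 4.** *For every $m\ge1$, Algorithm 2 returns the sign of $x_1+\dots+x_m$ after at most $m-1$ steps and fewer than $4m$ pops from $H$. The exact result of each arithmetic operation belongs to $\mathcal F$ and has absolute value at most $4m^2\max|x_i|$.* ▲

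Thus Algorithm 2 performs $O(m)$ arithmetic operations and $O(m\log m)$ comparisons. It works in any rounding mode, and it needs no relation between $m$ and $\epsilon$.

## 4 Proofs

The proofs rely on the following properties of $\mathcal F$.

- If $0<z\in\mathcal F$, then every $y\in\mathcal F$ with $|y|\ge z$ is a multiple of $\mathrm{ulp}(z)$, and every multiple of $\mathrm{ulp}(z)$ in $[-z,z]$ belongs to $\mathcal F$.
- Consequently, $y-z\in\mathcal F$ if $y,z\in\mathcal F$ and $0<z\le y\le2z$. This is Sterbenz's lemma.
- A real $x>0$ is rounded to $\mathrm{ulp}(x)\lceil x/\mathrm{ulp}(x)\rceil$, which is at most $(1+\epsilon)x$.

We regard the elements of the heaps as distinct objects, even when their values agree. Each is a *term* of the input, a *difference* $c$, or a *residue* $e$. A step is *exact* if $e=0$, as happens when $a=b$. We first state two auxiliary lemmas, and then prove all results in the order of their statements.

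**Lemma 5.** *In a step with operands $a<b$, let $u:=\mathrm{ulp}(b-a)$. Then*
$$c=b-u\lfloor a/u\rfloor\qquad\text{and}\qquad e=a-u\lfloor a/u\rfloor .$$
*In particular $c\le b$, $e\le a$ and $e<u\le\mathrm{ulp}(b)$. The difference $c$ is a multiple of $\mathrm{ulp}(a)$. If $e>0$, then $\mathrm{ufp}(b)\ge2\,\mathrm{ufp}(a)$ and $c>a$.* ▲

**Lemma 6.** *In a run of Algorithm 1 on $m$ terms:*

*(i) The sizes and the tops of the heaps never increase, so neither $a$ nor $b$ increases from one step to the next. At most $m-1$ steps are exact.*

*(ii) The smaller operand of an inexact step is never a difference. Hence every residue belongs to a unique chain $z,e_1,e_2,\dots$, in which $z$ is a term and each $e_i$ is the residue of a step whose smaller operand is its predecessor. All members of the chain are multiples of $\mathrm{ulp}(z)$.* ▲

**Proof of Theorem 1.** A step happens only when the stopping test fails, so $b\le2^La$. In an inexact step Lemma 5 yields
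$$e<\mathrm{ulp}(b-a)\le2^L\epsilon\,\mathrm{ufp}(a)\quad\Rightarrow\quad \mathrm{ufp}(e)\le2^{L-t}\,\mathrm{ufp}(a).$$
If the chain of a term $z$ has $k$ residues, its last member is at least $\mathrm{ulp}(z)=2^{1-t}\mathrm{ufp}(z)$. Therefore $k(t-L)\le t-1$, that is, $k\le\lceil t/(t-L)\rceil-1$. The larger operand of the first step has no residues, so at most $m-1$ chains contribute inexact steps. Adding the exact steps, we obtain (1).

If we round to nearest, then $c$ is a multiple of $u$ not exceeding $b$, and the absolute error $e$ is the distance from $a$ to the nearest multiple of $u$. It remains true that $e\le a$, that $e<u$, that $e=0$ exactly when $u$ divides $a$, and that $c$ and $e$ are multiples of $\mathrm{ulp}(a)$. The proof of Lemma 6 then applies, except that one heap may now grow at the expense of the other. Each heap has at most $m-1\le2^L$ elements whenever a step happens, so the argument above is unchanged. ■

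**Proof of Theorem 2.** Until the last step, $\mathcal P$ has a single element, equal to the sum of $\mathcal N$. It is therefore the operand $b$ of every step. We follow each copy of $g$ through its residues. By Lemma 5, a step with $\mathrm{ulp}(b-a)=2^\ell\ge2$ turns $a=2^j-1$ into $2^{\min(j,\ell)}-1$. We call $j$ the *length* of the copy.

Number the steps from $1$ to $K$. For $1\le\ell\le t$, let $\tau_\ell$ be the first step in which $b-a<2^\ell/\epsilon$. It exists because $b=a$ in the last step, and $\tau_1\ge\dots\ge\tau_t\ge1$. All steps before $\tau_\ell$ have $\mathrm{ulp}(b-a)\ge2^\ell$. So, just before step $\tau_\ell$, all $m-2$ copies are present and have length at least $\ell$. Each needs at least one more step, and taking $\ell=1$ we get
$$K\ge(\tau_1-1)+(m-2). \tag{5}$$

Let $n:=m-3$. Just before step $\tau_\ell$, choose $n$ copies which are not its operand. Their lengths $j_1,\dots,j_n$ satisfy
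$$\sum_{i=1}^n\left(2^{j_i}-1\right)\le b-a<2^\ell/\epsilon. \tag{6}$$
For $\ell+d\le t$, let $n_d$ be the number of these lengths which are at least $\ell+d$. All copies were that long just before step $\tau_{\ell+d}$, and a step changes at most one copy. Thus
$$n_d\ge n-(\tau_\ell-\tau_{\ell+d}). \tag{7}$$

To prove (2), let $w:=t-L$ and $r:=\lceil t/w\rceil$. For $\ell+w\le t$, Equation (6) gives $n_w2^{\ell+w-1}<2^{\ell+t-1}$, so $n_w<2^L$. Equation (7) then gives $\tau_\ell-\tau_{\ell+w}\ge n-2^L$. Since $1+(r-1)w\le t$, we can add these bounds for $\ell=1+iw$ with $0\le i\le r-2$. We obtain $\tau_1-1\ge(r-1)(n-2^L)$, and (2) follows from (5).

To prove (3), let $1\le\ell\le t-w$. Equation (6) yields
$$2^\ell\Big(n+\sum_{d=1}^w2^{d-1}n_d\Big)\le\sum_{i=1}^n2^{j_i}<2^\ell/\epsilon+n,$$
and Equation (7) leads to
$$\sum_{d=1}^w2^{d-1}(\tau_\ell-\tau_{\ell+d})>2^wn-1/\epsilon-2^{-\ell}n .$$
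We add this over $\ell$. Each gap $\tau_i-\tau_{i+1}$ occurs at most $d$ times in $\sum_\ell(\tau_\ell-\tau_{\ell+d})$, so this sum is at most $d(\tau_1-1)$. Therefore
$$D_w(\tau_1-1)\ge(t-w)(2^wn-1/\epsilon)-n,$$
and (3) follows from (5). ■

**Proof of Theorem 3.** Write $\gamma:=\gamma(m)$. The fractions in (4) tend to zero and are eventually positive, so the maximum exists and is positive. Since $1/\epsilon\ge m$ and $D_w\ge2^w-1$, we have $0<\gamma\le m$.

*The lower bound.* Let $w$ attain the maximum. The inequality $w2^w\le2D_w$ implies that $w\gamma\le2m$, and there is nothing to prove if $w\ge t$. Otherwise, $\gamma>0$ yields $2^wm>2^{t-1}$, so $t-w<1+\log_2m\le m$. Equation (3) and $2^w\le2D_w$ then give
$$K\ge(t-w)(\gamma-6)\ge t\gamma-8m .$$

*The upper bound.* We will group the inexact steps into blocks, according to the size of $b$, and charge each block to the numbers in the heaps. Let
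$$\rho:=\frac{\gamma}{m-1}\qquad\text{and}\qquad W:=\lceil1/\rho\rceil .$$
The *level* of an inexact step is the integer $j$ with $\mathrm{ulp}(b)=2^j$. Levels never increase, and a step of level $j$ leaves a residue smaller than $2^j$. A level is *occupied* if some inexact step has that level. We may assume that there is one, and we call the lowest $j_0$. The *root* of a residue is the term which starts its chain. Any other element is its own root. No element exceeds its root.

Fix an occupied level $j$, and let $a<b$ be the operands of its last inexact step. Let $\mathcal E_j$ consist of the elements not exceeding $a$ which are in the heaps just after that step. It contains what is then in the heap of $a$. By Lemmas 5 and 6(i), it contains no difference produced by an inexact step, because such a difference is larger than $a$. In particular, it has at most $m-1$ elements.

We give to an element $y\in\mathcal E_j$ with root $z$ the weight
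$$\omega(y):=\min(1,\,2^{-j}z)\ \text{ if } y<2^{j+W},\qquad \omega(y):=0\ \text{ otherwise},$$
and we denote the total weight by $M_j\le m-1$. Let $Q_d$ be the number of inexact steps with levels in $[j,j+d)$. We claim that
$$Q_d\le\rho\,d\,M_j+4m\,2^{j_0-j}\qquad\text{for some } d\in\{1,\dots,W\}. \tag{8}$$

Define $w$ by $2^{j+w-1}\le a<2^{j+w}$. The stopping test failed, so
$$2^j/\epsilon\le b\le(1+\epsilon)(m-1)a\le ma .$$
Together with the bound $\mathrm{ufp}(b)\ge2\,\mathrm{ufp}(a)$ of Lemma 5, this gives
$$1\le\frac1{m\epsilon}<2^w\le\frac1\epsilon. \tag{9}$$

Let $1\le d\le\min(w,W)$. The steps counted by $Q_d$ have all happened, and their residues are smaller than $2^{j+d-1}\le a$. Every operand so far was at least $a$, so these residues are still in the heaps. Their roots are at least $a\ge2^j$. Hence *$\mathcal E_j$ contains $Q_d$ elements of weight one which are smaller than $2^{j+d-1}$.*

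If $w>W$, it follows that $Q_W\le M_j\le\rho WM_j$, and (8) holds. Let us then assume that $w\le W$. Now every $y\in\mathcal E_j$ with $y\ge2^j$ has weight one. So, for $1\le d\le w$, at most $M_j-Q_d$ elements of $\mathcal E_j$ are at least $2^{j+d-1}$. Every $y\in\mathcal E_j$ satisfies
$$2^{-j}y\le\omega(y)+\sum_{1\le d\le w,\ 2^{j+d-1}\le y}2^{d-1}.$$
Let $\Sigma$ be the sum of the heap of $a$ just before the step. It is at most $a$ plus the sum of $\mathcal E_j$, so
$$2^{-j}\Sigma\le2^w+M_j+\sum_{d=1}^w2^{d-1}(M_j-Q_d)=2^w(M_j+1)-\sum_{d=1}^w2^{d-1}Q_d. \tag{10}$$

We also need a lower bound on $\Sigma$. Suppose that $\delta:=b-\Sigma$ is positive. While the top of one heap exceeds the sum of the other, that top is the larger operand. The excess cannot decrease in a step, because $c-(\Sigma-a+e)=b-\Sigma$. Thus the larger operand is at least $\delta$ from now on. In the last inexact step of the run it is below $2^{j_0+1}/\epsilon$. Whatever the sign of $\delta$, we conclude that $\delta<2^{j_0+1}/\epsilon$, and
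$$2^{-j}\Sigma\ge\frac1\epsilon-\frac{2^{j_0-j+1}}{\epsilon}. \tag{11}$$

The affine function $f(M):=2^w(M+1)-1/\epsilon$ has $f(0)\le0$ by (9), and $f(m-1)\le\rho(m-1)D_w$ by (4). Hence $f(M_j)\le\rho M_jD_w$. Equation (9) also gives $1/\epsilon<2m(2^w-1)$. Combining these bounds with (10) and (11), we obtain
$$\sum_{d=1}^w2^{d-1}Q_d\le\rho M_jD_w+4m\,2^{j_0-j}(2^w-1)=\sum_{d=1}^w2^{d-1}\left(\rho\,d\,M_j+4m\,2^{j_0-j}\right).$$
This proves the claim (8). We denote one such $d$ by $d_j$.

We now cover the occupied levels by disjoint blocks $[j,j+d_j)$. The first starts at $j_0$, and each of the others starts at the lowest occupied level not yet covered. If $J$ is the set of starting points, then (8) shows that the number of inexact steps is at most
$$8m+\rho\sum_{j\in J}d_jM_j. \tag{12}$$

We bound this sum one root at a time. At most one element with a given root is in the heaps at any moment. Consider a root $z$ with $2^{h-1}\le z<2^h$. The elements with this root are at least $2^{h-k}$, where $k=t$ if $z$ is a term and $k=1$ if $z$ is a difference. So $z$ contributes to $M_j$ only if $j>h-k-W$, and it contributes at most $\min(1,2^{h-j})$.

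The blocks with $h-k-W<j\le h$ are disjoint and lie in an interval of $k+2W-1$ levels. The blocks with $j>h$ contribute at most $W\sum_{i\ge1}2^{-i}=W$. In total, $z$ contributes at most $k+3W-1$ to the sum in (12).

The roots which contribute are at most $m-1$ terms (the larger operand of the first step does not) and at most $m-1$ differences produced by exact steps. Since $W<1+(m-1)/\gamma$ and $\gamma\le m$,
$$\rho\sum_{j\in J}d_jM_j\le\gamma\,(t-1+6W)\le t\gamma+5\gamma+6(m-1)\le t\gamma+11m .$$
Adding the $8m$ in (12) and the exact steps, we obtain $T(m)\le t\gamma+20m$. ■

**Proof of Theorem 4.** Let $s_1,\dots,s_k$ be the absolute values in the stack, from the bottom to the top. We show that the following conditions hold at the start of each iteration.

- (I) We have $s_1\ge\dots\ge s_k$, and no element of $H$ exceeds $s_k$ in absolute value.
- (II) If $s_i\le2s_{i+1}$, then these two elements have the same sign and, if $i>1$, $s_{i-1}>3s_i$.

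The tests ensure that pushing $z$ preserves both conditions, and popping from the stack preserves (II). Each of the lines (A)–(D) preserves the sum of the stored numbers if it is evaluated exactly. To check that it is, assume by symmetry that $y>0$. In every step we have $|z|\le y\le2|z|$.

In (A), $y+z$ is exact by Sterbenz's lemma and $|y+z|\le|z|$, so (I) is preserved.

In the other lines $z>0$, $y-z$ is exact and lies in $[0,z]$, and $y\le|x|\le3y$.

- In (B), condition (II) gives $|x|>2y$. So $x+2y$ is exact and $|x+2y|\le y$.
- In (C), $x-y$ is exact and lies in $[0,2z]$. So $z-(x-y)$ is a multiple of $\mathrm{ulp}(z)$ in $[-z,z]$, and it belongs to $\mathcal F$.
- In (D), $x-2y$ is exact and lies in $(0,y]$. So $(x-2y)-(y-z)$ is also a multiple of $\mathrm{ulp}(z)$ in $[-z,z]$.

Doublings are exact, and so is the subtraction in the test $|x|>3|y|$, again by Sterbenz's lemma.

The numbers created by (B)–(D) are at most $2|x|$ in absolute value. Let $x'$ be the element then moved from the stack to $H$, and let $x''$ be the new top, if these exist. Either $|x'|>2|x|$, or (II) gives $|x''|>3|x'|$. In both cases $|x''|\ge\max(|x'|,2|x|)$, and (I) is preserved.

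Each step reduces the number of stored elements, so there are at most $m-1$ steps. Each causes at most three insertions into $H$, so there are fewer than $4m$ pops.

The sum of the square roots of the stored absolute values never increases. This is clear for (A) and (B). For (C) and (D) it follows from $\sqrt{2x}\le\sqrt x+\sqrt y$ and $\sqrt{4y}\le\sqrt x+\sqrt y$, respectively. Thus stored numbers are at most $m^2\max|x_i|$ in absolute value, and intermediate results are at most four times as large.

At the end, the sum of the stack is $S$, and we may assume that the stack is not empty. Let $R_i:=s_i+\dots+s_k$ and $R_{k+1}:=0$. Call $i$ *isolated* if $i=k$ or $s_i>2s_{i+1}$. By (II), if $i$ is not isolated then $i+1$ is. We prove by descending induction that
$$R_i<3s_i\ \text{ for all } i,\qquad\text{and}\qquad R_{i+1}<s_i\ \text{ for isolated } i .$$
This is clear for $i=k$. For $i<k$ there are three cases.

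- If $i$ and $i+1$ are both isolated, then $R_{i+1}<2s_{i+1}<s_i$.
- If only $i$ is isolated, then (II) gives $R_{i+1}<3s_{i+1}<s_i$.
- If only $i+1$ is isolated, then $R_{i+1}<2s_{i+1}\le2s_i$.

In each case $R_i=s_i+R_{i+1}<3s_i$, which completes the induction.

If $1$ is isolated, then $R_2<s_1$. Otherwise the two lowest elements have the same sign and $R_3<s_2$. In both cases $S$ has the sign of the bottom of the stack. ■

**Proof of Lemma 5.** The formulas refine Lemma 1 of [5]. Since $u\le\mathrm{ulp}(b)$, the number $b$ is a multiple of $u$, and
$$c=u\lceil(b-a)/u\rceil=b-u\lfloor a/u\rfloor .$$
The number $b-c=u\lfloor a/u\rfloor$ consists of the binary digits of $a$ of weight at least $u$, and $a-(b-c)$ consists of the other digits. Both are multiples of $\mathrm{ulp}(a)$ in $[0,a]$. So the last two subtractions of the step are exact, and $c$ is a multiple of $\mathrm{ulp}(a)$.

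If $e>0$, then $u$ does not divide $a$, so $u\ge2\,\mathrm{ulp}(a)$. It follows that $b\ge c\ge\mathrm{ufp}(b-a)\ge2\,\mathrm{ufp}(a)>a$. ■

**Proof of Lemma 6.** The claims about sizes and tops follow from $c\le b$ and $e\le a$. No step increases the total number of elements, an exact step reduces it, and a step needs two elements. This proves (i).

Let $c$ be the difference produced by a step with smaller operand $a$, and suppose that $c$ is the smaller operand of a later step. The larger operand $b'$ of that step comes from the heap which held $a$, so $b'\le a$ by (i). Either $b'=c$, or $\mathrm{ulp}(b'-c)$ divides $\mathrm{ulp}(a)$, which divides $c$. In both cases the step is exact.

Finally, suppose that the smaller operand $a$ of an inexact step is a multiple of $\mathrm{ulp}(z)$. The power of two $u$ does not divide $a$, so $u$ is a multiple of $\mathrm{ulp}(z)$. The residue is then a multiple of $\mathrm{ulp}(z)$ too, and (ii) follows by induction along the chain. ■
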